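\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tr}{\mathrm{T}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{An optimal preconditioner for the linear layer of\\ the finite neuron method in higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Park, Xu, and Xu constructed an optimal preconditioner for the linear layer of a shallow ReLU network on an interval and left the higher-dimensional problem open. We construct such a preconditioner in every dimension $d\ge2$, on every bounded convex domain, for every activation ReLU$^k$, and for every symmetric $H^m$-elliptic form with $0\le m\le k$. The Galerkin matrix is neither localized nor regularized. If the $n$ hyperplanes of the network are evenly distributed relative to the domain, the preconditioned matrix has condition number $O(1)$, and one application of the preconditioner takes $O(n\log n)$ operations. No minimal separation of the neurons is needed. For hyperplanes drawn through random points of the domain, the condition number is still $O(1)$ and the cost is $O(n^{1+\eta})$ for any $\eta>0$. On arbitrary bounded Lipschitz domains, we obtain condition number $O(1)$ and cost $O(n\log n)$ for quasi-uniform parameters on the sphere, after adding a weight decay that preserves the optimal convergence rate.
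\end{abstract}

\section{Introduction}
\label{Sec:Intro}
The finite neuron method~\cite{Xu20} solves an elliptic problem by minimizing its energy over shallow neural networks. Even with prescribed inner parameters, these networks approximate Sobolev functions at optimal rates~\cite{LMX25a}. The remaining linear problem is, however, badly conditioned. For $n$ uniformly placed ReLU neurons on an interval, the mass matrix has condition number of order $n^4$~\cite{HSTX}. In higher dimensions, spectral estimates are available for the continuous Gram operator~\cite{ZZZZ}, for networks on spheres~\cite{LMX25b}, and for neurons multiplied by a smooth cutoff~\cite{LMX26}. In the last two settings, the $H^m$ Gram matrix of antipodally quasi-uniform ReLU$^k$ neurons has condition number of order $n^{1+(2(k-m)+1)/d}$.

In one dimension, Park, Xu, and Xu~\cite[Theorem~3.2]{PXX} removed this difficulty. For the Galerkin matrix $K$ of a ReLU network, they found a matrix $P$ with $\kappa(PK)=O(1)$ that can be applied in $O(n)$ operations. Fast one-dimensional solvers were also developed in~\cite{CDFH}. The construction in~\cite{PXX} rests on rewriting the network in terms of hat functions, which is not possible for $d\ge2$, and the extension to higher dimensions is posed there as an open problem. The recent study~\cite{MXX} identifies conditioning as the main obstacle for Galerkin methods with prescribed neurons, and reports that optimal preconditioners are known only for ReLU in one dimension.

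The purpose of this paper is to construct an optimal preconditioner for all $d\ge2$ and all $0\le m\le k$. Our main result, Theorem~\ref{Thm:main}, concerns the unmodified matrix $K$ on an arbitrary bounded convex domain. It gives
\[
\kappa(PK)=O(1),\qquad \text{cost of applying }P=O(n\log n)
\]
for evenly distributed neurons. Boundedly many neurons may come arbitrarily close to each other at every location. Less even distributions increase the cost but not the condition number, and this lets us treat random neurons. Unlike the one-dimensional theorem, ours does require an assumption on the distribution of the neurons; see Definition~\ref{Def:dist}.

The hat basis is replaced by a pair of fast maps between network coefficients and trigonometric polynomials. One map evaluates a network approximately, and the other represents a smooth function approximately by a network. A discrete Sobolev extension placed between them discards the part of a network that lies outside the domain. What these maps miss is controlled by a block diagonal norm of the coefficients. Neurons that nearly touch the boundary without cutting deeply into the domain need separate treatment. Convexity implies that there are only $O(\sqrt n)$ of them in an evenly distributed family, so dense matrices can be used for them.

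Several ingredients come from earlier work. The plan of enriching the space, preconditioning there, and restricting back is that of~\cite{PXX}. We combine it with the fictitious and auxiliary space methods~\cite{Nep,Xu96} and a capacitance matrix~\cite{BDGG}. The fast maps are variants of the pseudopolar Radon transform~\cite{ACDIS}, and the extension is a discrete form of the Whitney--Jones construction~\cite{Jones}. The role of the Sobolev exponent $k+(d+1)/2$ is known from~\cite{LMX25a,HT}. Almost orthogonality estimates for localized neurons appear in~\cite{LMX26}, and the special status of neurons near the boundary is emphasized in~\cite{DNPS}. Our counting argument uses ideas from the theory of cap coverings~\cite{BL}. The new elements are the preconditioner itself and the estimates that make it uniform up to the boundary and under collisions of neurons.

Section~\ref{Sec:FNM} fixes the problem and the assumptions. Section~\ref{Sec:Local} contains the local estimates. The preconditioner is built in Section~\ref{Sec:Prec}, and Section~\ref{Sec:Ext} treats random neurons and nonconvex domains. Section~\ref{Sec:Concl} discusses limitations. The appendices analyze the fast transforms and count operations.

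\section{Finite neuron method}
\label{Sec:FNM}
\subsection{Model problem}
Let $d\ge2$ and $0\le m\le k$ be integers, and let $\Omega\subset\R^d$ be a bounded convex domain. After a translation and a dilation, $0\in\Omega\subset B_{1/(8d)}$, where $B_R$ is the ball of radius $R$ about the origin. We write $\|\cdot\|_{j,\Omega}$ for the norm of $H^j(\Omega)$. Consider
\[
\min_{u\in H^m(\Omega)}\Big\{\frac12a(u,u)-\int_\Omega fu\,dx\Big\},
\]
where $f\in L^2(\Omega)$ and $a(\cdot,\cdot)$ is symmetric, continuous, and coercive on $H^m(\Omega)$. This includes $L^2$-approximation and Neumann problems with bounded measurable coefficients.

Let $\sigma_k(z)=z^k$ for $z>0$ and $\sigma_k(z)=0$ otherwise. For fixed inner parameters, put
\[
\psi_i(x)=\sigma_k(\omega_i\cdot x+b_i),\qquad u_a=\sum_{i=1}^na_i\psi_i,\qquad K_{ij}=a(\psi_j,\psi_i).
\]
Training the linear layer means solving a system with the matrix $K$. By homogeneity we take $|\omega_i|=1$. As in~\cite{PXX}, the hyperplanes $H_i=\{\omega_i\cdot x+b_i=0\}$ are distinct, and the $\psi_i$ are linearly independent on $\Omega$. In particular, at most $\dim\mathcal P_k$ hyperplanes miss $\Omega$, where $\mathcal P_k$ is the space of polynomials of degree at most $k$. Throughout, $n\ge2$ and
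\[
l=k-m,\qquad s=k+\frac{d+1}2,\qquad r=s-m,\qquad\text{so that}\quad 2r=2l+1+d .
\]

\subsection{Distribution of the neurons}
Let $G$ be the signed distance to $\partial\Omega$, negative in $\Omega$. It is convex and $1$-Lipschitz. The \emph{depth} of a hyperplane is $\dep H=-\min_HG$. Given a resolution $0<h\le1/2$, set
\[
\gamma=\frac1{5d},\qquad t=h^{1-2\gamma},\qquad \Omega_t=\{G<t\}.
\]
We compare hyperplanes only where they meet this thin neighborhood of $\Omega$:
\[
\rho(H,H')=\max\Big\{\sup_{x\in H\cap\Omega_t}\operatorname{dist}(x,H'),\ \sup_{x\in H'\cap\Omega_t}\operatorname{dist}(x,H)\Big\}.
\]

\begin{definition}
\label{Def:dist}
Let $N\in\mathbb N$ and $1\le\lambda\le h^{-\gamma}$. The neurons are \emph{$(h,\lambda,N)$-distributed} if those hyperplanes $H_i$ that meet $\Omega$ satisfy the following.
\begin{itemize}
\item[(D1)] For each $i$, at most $N$ indices $j$ satisfy $\rho(H_i,H_j)<h$.
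\item[(D2)] For each hyperplane $H$ with $\dep H\ge t$, some $i$ satisfies $\rho(H,H_i)\le\lambda h$.
\end{itemize}
\end{definition}

For example, any maximal family of hyperplanes meeting $\Omega$ with mutual $\rho$-distances at least $h$ is $(h,1,1)$-distributed. The orientations of the neurons are arbitrary. The distance $\rho$ is always bounded by a multiple of the Euclidean distance between the parameters $\pm(\omega,b)$, and the two are equivalent for hyperplanes whose depth is bounded below. Consequently,
\begin{equation}
\label{n}
(\lambda h)^{-d}\lesssim n\lesssim h^{-d}.
\end{equation}

Here and below, constants implied by $\lesssim$, $\simeq$, and $O(\cdot)$ depend only on $d,k,N,\Omega$, and the continuity and coercivity constants of $a(\cdot,\cdot)$. Thus $a^\tr Ka\simeq\|u_a\|_{m,\Omega}^2$. We fix an even integer $L$ that is sufficiently large in terms of $d$ and $k$. We may assume that $h$ is sufficiently small, since otherwise $n$ is bounded and we can take $P=K^{-1}$.

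\section{Local structure of the linear layer}
\label{Sec:Local}
In this section, we show that the energy of a network controls a block diagonal norm of all but a few of its coefficients.

\subsection{Sections of the domain}
A \emph{chart} is a choice of one coordinate $z=x_j$, with the other coordinates denoted by $y\in\R^{d-1}$. We identify an affine function $\alpha(y)=p\cdot y+q$ with the point $(p,q)\in\R^d$ and with its graph $\{z=\alpha(y)\}$. Its \emph{slope} is $|p|_\infty$. Every hyperplane has slope at most $1$ in some chart. For affine functions $\alpha$ and $e$, define
\[
D_\alpha=\{y:G(y,\alpha(y))<t\},\qquad |e|_\alpha=\sup_{D_\alpha}|e|.
\]

\begin{lemma}
\label{Lem:geom}
Let $\alpha$ have slope at most $3$, and let $\dep\alpha\ge0$.
\begin{itemize}
\item[(a)] There is an affine map $A_\alpha$ with $A_\alpha(B_1)\subset D_\alpha\subset A_\alpha(B_{8d})$ such that, if $\dep\alpha\ge t$, then $G(y,\alpha(y))\le-\frac12\dep\alpha$ on $A_\alpha(B_1)$. Moreover, $t|\nabla e|\lesssim|e|_\alpha\lesssim|\nabla e|+|e(0)|$, and $\{e:|e|_\alpha\le\varepsilon\}$ has volume $\simeq\varepsilon^d/|D_\alpha|$.
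\item[(b)] If $(y,z)\in\Omega$ and $y\notin D_\alpha$, then $|z-\alpha(y)|\gtrsim t(1+|A_\alpha^{-1}y|)$.
\item[(c)] If $|\alpha'-\alpha|_\alpha\le t/8$, then $\frac13|e|_\alpha\le|e|_{\alpha'}\le3|e|_\alpha$ and $|D_{\alpha'}|\simeq|D_\alpha|$. Both $|\dep\alpha'-\dep\alpha|$ and $\rho(\alpha,\alpha')$ are at most $3|\alpha'-\alpha|_\alpha$.
\item[(d)] Suppose that the graph of $\alpha$ over $D_\alpha$ lies within distance $\varepsilon$ of a hyperplane $H'$, and that $\varepsilon/t$ is below a small constant. Then $H'$ is a graph $\alpha'$ with $|\alpha'-\alpha|_\alpha\lesssim\varepsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y_*$ minimize the convex function $g(y)=G(y,\alpha(y))$, and put $D^\tau=y_*+\tau(D_\alpha-y_*)$. Since $g(y_*)\le0$, the bounded convex set $D_\alpha$ contains a ball of radius $\simeq t$. Let $A_\alpha(B_1)$ be the John ellipsoid of $D^{1/4}$. On $D^{1/4}$ we have $g\le\frac14t-\frac34\dep\alpha$, and (a) follows. By convexity, $g\ge\tau t$ on $\partial D^\tau$ for $\tau\ge1$. As $g(y)\le|z-\alpha(y)|$ for $(y,z)\in\Omega$, this gives (b).

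In (c), we have $g<t/2$ on $D^{1/2}$, $g\ge2t$ on $\partial D^2$, and $|\alpha'-\alpha|\le3t/8$ on $D^2$. Since $G$ is $1$-Lipschitz and $D_{\alpha'}$ is convex, $D^{1/2}\subset D_{\alpha'}\subset D^2$. All assertions in (c) follow from these inclusions and the identity $e(2y-y_*)=2e(y)-e(y_*)$.

In (d), the graph over $D_\alpha$ contains a $(d-1)$-dimensional ball of radius $t$. The angle between the two hyperplanes is therefore $O(\varepsilon/t)$. Hence $H'$ is a graph of bounded slope, and vertical distances to it are comparable to Euclidean distances.
\end{proof}

By (c) and (d), $\rho$ is equivalent to a norm on a neighborhood of size $\simeq t$ of any hyperplane $H$ meeting $\Omega$. Covering a ball in this norm by balls of radius $\simeq h$ and using (D1), we obtain a constant $c_*>0$ such that
\begin{equation}
\label{pack}
\#\{j:H_j\cap\Omega\ne\emptyset,\ \rho(H,H_j)\le R\}\lesssim(1+R/h)^d,\qquad R\le c_*t .
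\end{equation}
We take $c_*$ so small that (c) and (d) apply to pairs at $\rho$-distance at most $c_*t$.

The next lemma counts hyperplanes of small depth.

\begin{lemma}
\label{Lem:count}
Let $\varepsilon\le h$, and let $\mathcal A$ be a family of graphs with slope at most $2$ and depth in $(0,10t]$. If the balls $\{\alpha':|\alpha'-\alpha|_\alpha\le\varepsilon\}$, $\alpha\in\mathcal A$, have bounded overlap, then
\[
\#\mathcal A\lesssim\varepsilon^{-d}t^{(d+1)/2},\qquad\sum_{\alpha\in\mathcal A}t|D_\alpha|\lesssim\varepsilon^{-d}t^{d+1}.
\]
If $\alpha\in\mathcal A$ is written as $\{\omega\cdot x=b\}$ with $|\omega|=1$ and $b\ge0$, then $|\Omega\cap\{\omega\cdot x>b-t\}|\lesssim t|D_\alpha|$.
\end{lemma}
\begin{proof}
Let $\mathfrak s$ be the support function of $\Omega$. A hyperplane $\{\omega\cdot x=b\}$ with $b\ge0$ and $|{\dep}|\le11t$ satisfies $|b-\mathfrak s(\omega)|\lesssim t$. This is immediate if $b\ge\mathfrak s(\omega)$. Otherwise the hyperplane contains $bx^*/\mathfrak s(\omega)$, where $x^*$ is a support point in direction $\omega$. Since $0\in\Omega$, that point has distance $\gtrsim\mathfrak s(\omega)-b$ from $\partial\Omega$.

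It follows that a homothety of small fixed ratio, centered at a point of $\Omega$ on the graph of $\alpha$, maps $\Omega\cap\{\omega\cdot x>b-t\}$ into $\Omega\cap\{|z-\alpha(y)|<t\}$. On the latter set $y\in D_\alpha$. This proves the last assertion.

Let $C(\omega)$ be the cap of $\Omega_{2t}$ in direction $\omega$ whose width $w$ is a large fixed multiple of $t$. For $\alpha'$ in one of the balls, the slab $\{y\in D_{\alpha'},\,|z-\alpha'(y)|<t\}$ lies in the cap belonging to the normal of $\alpha'$. We integrate $|D_{\alpha'}|^j$ over the balls and use $dp\,dq\simeq d\omega\,db$ to obtain
\[
\varepsilon^d\sum_{\alpha\in\mathcal A}(t|D_\alpha|)^{j-1}\lesssim\int_{\mathbb S^{d-1}}|C(\omega)|^j\,d\omega,\qquad j=1,2 .
\]

For $j=1$, substitute $x'=x+\omega$, where $x\in C(\omega)$. Then $1-w\le\operatorname{dist}(x',\Omega_{2t})\le1$. If $\nu$ is the unit vector pointing to $x'$ from its nearest point in $\overline{\Omega_{2t}}$, then $\omega\cdot\nu\ge1-w$. Thus $x'$ ranges over a set of volume $O(w)$, and for fixed $x'$ the vector $\omega$ ranges over a set of measure $O(w^{(d-1)/2})$. The integral is $O(t^{(d+1)/2})$.

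For $j=2$, consider the Macbeath region $\mathcal M(x)=\{v:x\pm v\in\Omega_{2t}\}$. The substitution $(x,v)\mapsto(x+v,x-v)$ gives $|C(\omega)|^2\le2^d\int_{C(\omega)}|\mathcal M(x)|\,dx$. If $x\in C(\omega)$, then $\omega$ belongs to $w\mathcal M(x)^\circ$, where $^\circ$ denotes the polar body. By John's theorem, such unit vectors have measure $\lesssim|w\mathcal M(x)^\circ|\lesssim w^d/|\mathcal M(x)|$. Since $x$ ranges over a boundary layer of volume $O(w)$, the integral is $O(t^{d+1})$.
\end{proof}

\subsection{Almost orthogonality}
A finitely supported signed measure $\mu$ on the graphs of one chart defines the network
\[
T\mu(y,z)=\int\sigma_k(z-\alpha'(y))\,d\mu(\alpha').
\]
Near a graph $\alpha$ and at a scale $\varepsilon$, we use the \emph{local coordinate} $\theta\in\R^d$ given by $\alpha'=\alpha+\varepsilon\,\theta\circ A_\alpha^{-1}$, where $\theta$ is regarded as an affine function. With $\widehat\mu(\xi)=\int e^{-\mathrm i\xi\cdot\theta}d\mu$, define
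\[
[\mu]^2=\int_{\R^d}\frac{|\widehat\mu(\xi)|^2}{(1+|\xi|^2)^{r}}\,d\xi,\qquad\|\mu\|_{\alpha,\varepsilon}^2=\varepsilon^{2l+1}|\det\nabla A_\alpha|\,[\mu]^2 .
\]
Since $2r=2l+1+d$, a change of variables gives
\begin{equation}
\label{scale}
\|\mu\|_{\alpha,\varepsilon'}\le\|\mu\|_{\alpha,\varepsilon}\le(\varepsilon/\varepsilon')^r\|\mu\|_{\alpha,\varepsilon'},\qquad\varepsilon'\le\varepsilon .
\end{equation}
Since $r>d/2$, $[\mu]$ is bounded by a multiple of the total variation of $\mu$. If $\mu$ is supported in $O(1)$ unit balls, duality between $H^r$ and $H^{-r}$ gives
\begin{equation}
\label{dual}
\Big|\int F\,d\mu\Big|\lesssim[\mu]\,\|F\|_{C^{\lceil r\rceil}(\operatorname{supp}\mu+B_1)} .
\end{equation}
If $\mu$ is supported in a fixed ball $B_\Lambda$ and annihilates polynomials of degree less than $L$, we may subtract a Taylor polynomial from $F$ to get
\begin{equation}
\label{dual0}
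\Big|\int F\,d\mu\Big|\lesssim[\mu]\sup_{B_{\Lambda+1}}|\nabla^LF| .
\end{equation}

We also need an elementary fact. For $\chi\in C_c^\infty(\R^{d-1})$ and $0\le j\le2k+1$, let $\Phi(e)=\int\chi(Y)\sigma_j(e(Y))\,dY$, where $e$ is affine with coefficient norm $|e|$. Then
\begin{equation}
\label{Phi}
|\nabla^i\Phi(e)|\le C_i|e|^{j-i},\qquad e\ne0,
\end{equation}
where $C_i$ depends on $\chi$ only through bounds on its support and derivatives. By homogeneity it suffices to consider $|e|=1$. If $\nabla e$ is small, $e$ has one sign on the support of $\chi$, and $\Phi$ is locally a polynomial. Otherwise, we take $e(Y)$ as an integration variable, which moves all dependence on $e$ into smooth factors.

\begin{lemma}
\label{Lem:Bessel}
Let $h\lesssim\varepsilon\le h^\gamma t$. Let $\alpha_i$ be $O(h^{-d})$ graphs in one chart, with slope at most $2$ and depth at least $t$, such that each ball $\{|\alpha-\alpha_i|_{\alpha_i}\le\varepsilon\}$ contains $O(1)$ of them. Suppose that $\nu_i$ annihilates polynomials of degree less than $2L$, and is supported in a fixed ball $B_\Lambda$ in the local coordinate at $(\alpha_i,\varepsilon)$. Then
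\begin{equation}
\label{Bessel}
\Big\|\sum_iT\nu_i\Big\|_{m,\Omega}^2\lesssim\sum_i\|\nu_i\|_{\alpha_i,\varepsilon}^2 .
\end{equation}
Moreover, for fixed $\chi\in C_c^\infty(\R^{d-1})$ and $l\le k'\le k$, the same bound holds for $\|\sum_i\Psi_i\|_{L^2(\R^d)}^2$, where
\[
\Psi_i(y,z)=\chi_i(y)\int\sigma_{k'}(z-\alpha(y))\,d\nu_i(\alpha),\qquad\chi_i=\chi\circ A_{\alpha_i}^{-1}.
\]
\end{lemma}
\begin{proof}
We first prove the second assertion, using only moments of degree less than $L$. Abbreviate $\|\nu_i\|=\|\nu_i\|_{\alpha_i,\varepsilon}$. The moment conditions make $\Psi_i$ compactly supported. Plancherel's theorem in $z$ and the substitution $\xi=(\tau Y,\tau)$ give
\begin{align*}
\|\Psi_i\|_{L^2}^2&\simeq\varepsilon^{2k'+1}|D_{\alpha_i}|\iint\chi(Y)^2\frac{|\widehat\nu_i(\tau Y,\tau)|^2}{|\tau|^{2k'+2}}\,d\tau\,dY\\
&\lesssim\varepsilon^{2k'+1}|D_{\alpha_i}|\int\frac{|\widehat\nu_i(\xi)|^2}{|\xi|^{2k'+1+d}}\,d\xi\lesssim\|\nu_i\|^2 .
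\end{align*}
Here we used $|\widehat\nu_i(\xi)|\lesssim|\xi|^L[\nu_i]$ for $|\xi|\le1$, which follows from~\eqref{dual0}.

If $(\Psi_i,\Psi_j)\ne0$, choose $y_0\in\operatorname{supp}\chi_i\cap\operatorname{supp}\chi_j$. Put $\Gamma_i=(\nabla A_{\alpha_i}\nabla A_{\alpha_i}^\tr)^{-1}$, $\Gamma=\Gamma_i+\Gamma_j$, and
\[
|e|_*=|e(y_0)|+|\Gamma^{-1/2}\nabla e|\lesssim\min\{|e|_{\alpha_i},|e|_{\alpha_j}\},\qquad d_{ij}=|\alpha_j-\alpha_i|_* .
\]
A multiple of $|z|^{2k'+1}$ is a fundamental solution of $\partial_z^{2k'+2}$. Integration by parts in $z$ therefore gives
\[
(\Psi_i,\Psi_j)=C\iint\Big(\int\chi_i\chi_j\,|\alpha-\alpha'|^{2k'+1}dy\Big)d\nu_i(\alpha)\,d\nu_j(\alpha').
\]
In the variable $\Gamma^{1/2}(y-y_0)$, the function $\chi_i\chi_j$ has uniformly bounded support and derivatives. Also, $(\det\Gamma)^{-1/2}\lesssim\min\{|D_{\alpha_i}|,|D_{\alpha_j}|\}$. If $d_{ij}/\varepsilon$ is large, we apply~\eqref{Phi}, and~\eqref{dual0} in both variables. Otherwise we use the Cauchy--Schwarz inequality. In both cases,
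\begin{equation}
\label{offdiag}
|(\Psi_i,\Psi_j)|\lesssim(1+d_{ij}/\varepsilon)^{2k+1-2L}\|\nu_i\|\|\nu_j\| .
\end{equation}

We claim that $|\alpha_j-\alpha_i|_{\alpha_i}\lesssim d_{ij}$ whenever $d_{ij}/t$ is below a small constant. Let $e=\alpha_j-\alpha_i$ and $v=\Gamma^{-1}\nabla e$. Then $v^\tr\Gamma_iv+v^\tr\Gamma_jv\le d_{ij}^2$. The intermediate graph
\[
\alpha'=\alpha_i+e(y_0)+\Gamma_iv\cdot(y-y_0)=\alpha_j-\Gamma_jv\cdot(y-y_0)
\]
thus satisfies $|\alpha'-\alpha_i|_{\alpha_i}+|\alpha'-\alpha_j|_{\alpha_j}\lesssim d_{ij}$. By Lemma~\ref{Lem:geom}(c), the norms belonging to $\alpha_i$, $\alpha'$, and $\alpha_j$ are equivalent, and the claim follows.

In this range, the number of $j$ with $d_{ij}\le R$ is therefore $O((1+R/\varepsilon)^d)$. For each of the remaining $O(h^{-d})$ indices, the factor in~\eqref{offdiag} is $O(h^{\gamma(2L-2k-1)})$. The factors in~\eqref{offdiag} thus have bounded row and column sums, and Schur's test proves the second assertion.

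To prove~\eqref{Bessel}, note that $T\nu_i$ vanishes unless $|z-\alpha_i(y)|\lesssim\varepsilon(1+|A_{\alpha_i}^{-1}y|)$. By Lemma~\ref{Lem:geom}(b), it vanishes at all points of $\Omega$ with $y\notin D_{\alpha_i}$. The same holds for its derivatives, so we may insert a cutoff $\chi$ that equals $1$ on $B_{8d}$. A derivative of order at most $m$ lowers the degree $k$ to some $k'\ge l$ and multiplies $\nu_i$ by a monomial in $\nabla\alpha$. This monomial is a polynomial in $\theta$ of degree at most $m$ with bounded coefficients. Multiplication by it increases $[\nu_i]$ by at most a constant factor and preserves the vanishing moments of degree less than $L$. The second assertion now applies.
\end{proof}

\subsection{Stability of clusters}
Join two neurons whose hyperplanes meet $\Omega$ if their $\rho$-distance is less than $c_0h$. We call the connected components \emph{clusters}. If the constant $c_0$ is small enough, Lemma~\ref{Lem:geom} shows that a chain of at most $N$ links starting at $\alpha$ stays in $\{|\alpha'-\alpha|_\alpha\le h/4\}$. Hence, by (D1), every cluster has at most $N$ members.

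In the $i$th cluster, choose one member and a chart in which it is a graph $\alpha_i$ of slope at most $1$. Since $\sigma_k(z)+(-1)^k\sigma_k(-z)=z^k$, the contribution of this cluster to $u_a$ is $T\mu_i$ plus an element of $\mathcal P_k$. Here $\mu_i$ has one atom for each member, and its mass is a fixed nonzero multiple of the coefficient of that member. We call the cluster \emph{regular} if $\dep\alpha_i\ge8t$. Neurons outside regular clusters are \emph{exceptional}.

To avoid any dependence on distances within a cluster, we use the Tur\'an--Nazarov inequality~\cite{Naz}. It states that, if $F(\tau)=\sum_{j=1}^Nc_je^{\mathrm i\lambda_j\tau}$ with real $\lambda_j$, and $\mathcal E$ is a subset of positive measure of an interval $I$, then
\[
\sup_I|F|\le(C|I|/|\mathcal E|)^{N-1}\sup_{\mathcal E}|F|
\]
with an absolute constant $C$. Below, $\Delta_\varepsilon$ is the central difference in $z$ with step $\varepsilon$.

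\begin{lemma}
\label{Lem:one}
Let $\mu$ have at most $N$ atoms, and let $\mathcal Y\subset B_1\subset\R^{d-1}$ satisfy $|\mathcal Y|\gtrsim1$. For every $\varepsilon>0$,
\[
\int_{A_\alpha(\mathcal Y)}\int_\R|\Delta_\varepsilon^L\partial_z^mT\mu|^2\,dz\,dy\gtrsim\|\mu\|_{\alpha,\varepsilon}^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal E\subset B_R\subset\R^d$ have measure $\gtrsim R^d$. On at least half of $\mathcal E$, $|\widehat\mu|^2$ is at most twice its mean over $\mathcal E$. By polar coordinates, some ray from a maximum point of $|\widehat\mu|$ in $\overline{B_R}$ meets this half in a set of length $\gtrsim R$. The Tur\'an--Nazarov inequality on that ray gives
\begin{equation}
\label{TN}
\int_{B_R}|\widehat\mu|^2\lesssim\int_{\mathcal E}|\widehat\mu|^2 .
\end{equation}
By Plancherel's theorem, the integral in the lemma is a constant multiple of
\[
\varepsilon^{2l+1}|\det\nabla A_\alpha|\int_{\mathcal Y}\int_\R\frac{|\sin(\tau/2)|^{2L}}{|\tau|^{2l+2}}|\widehat\mu(\tau Y,\tau)|^2\,d\tau\,dY .
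\]
For $R=8,16,\dots$, apply~\eqref{TN} to the set of points $(\tau Y,\tau)$ with $Y\in\mathcal Y$, $R/4\le\tau<R/2$, and $|\sin(\tau/2)|\ge1/2$. The double integral is then $\gtrsim\sum_RR^{-2r}\int_{B_R}|\widehat\mu|^2\gtrsim[\mu]^2$.
\end{proof}

\begin{proposition}
\label{Prop:stable}
For every $a\in\R^n$,
\[
\sum_{i\ \mathrm{regular}}\|\mu_i\|_{\alpha_i,h}^2\lesssim\|u_a\|_{m,\Omega}^2 .
\]
\end{proposition}
\begin{proof}
Let $\mathcal J$ and $\mathcal I$ be the sets of clusters with $\dep\alpha_i\ge2t$ and $\dep\alpha_i\ge7t$, respectively.

\emph{Step 1: a crude bound.} Let $i\in\mathcal J$ and $\varepsilon'=h^{d+2}$. If $\alpha$ belongs to the cluster and $\alpha'$ is the graph of a neuron outside it, then $|\alpha'-\alpha|_{\alpha_i}\gtrsim h$ by Lemma~\ref{Lem:geom}(c). Hence the set of $Y\in B_1$ with $|(\alpha'-\alpha)(A_{\alpha_i}Y)|\le L\varepsilon'$ has measure $O(\varepsilon'/h)$. Removing these sets for all $O(h^{-d})$ pairs leaves a set $\mathcal Y$ with $|\mathcal Y|\ge|B_1|/2$.

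The operator $\Delta_{\varepsilon'}^L\partial_z^m$ annihilates $\mathcal P_k$ and all neurons independent of $z$. Applied to any other neuron, it gives a function supported within vertical distance $L\varepsilon'/2$ of the graph. Over $A_{\alpha_i}(\mathcal Y)$, the function $\Delta_{\varepsilon'}^L\partial_z^mT\mu_i$ therefore agrees with $\Delta_{\varepsilon'}^L\partial_z^mu_a$ wherever it is nonzero. At such points $G\le-t+O(h)$, so the differences involve only points of $\Omega$. Lemma~\ref{Lem:one} and~\eqref{scale} give
\begin{equation}
\label{crude}
\|\mu_i\|_{\alpha_i,h}\lesssim h^{-(d+1)r}\|u_a\|_{m,\Omega},\qquad i\in\mathcal J .
\end{equation}

\emph{Step 2: test functionals.} Let $\varepsilon=\delta h$, where the small constant $\delta$ will be fixed at the end. Until then, constants do not depend on $\delta$ unless indicated. Put $x_i=\|\mu_i\|_{\alpha_i,\varepsilon}$. Choose $0\le\chi\in C_c^\infty(B_1)$ with $\chi=1$ on $B_{1/2}$. For $i\in\mathcal I$, define in the chart of the $i$th cluster
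\[
\phi_i=(\chi\circ A_{\alpha_i}^{-1})\,\Delta_\varepsilon^{2L}\partial_z^mT\mu_i,\qquad\Lambda_i(u)=\int\phi_i\,\partial_z^mu\,dx .
\]
Summation by parts and Lemma~\ref{Lem:one} give $\Lambda_i(T\mu_i)\gtrsim x_i^2$. The functional $\Lambda_i$ annihilates $\mathcal P_k$, and $\phi_i$ is supported in the convex set $\{G<-3t\}$. On that set, every neuron outside the clusters of $\mathcal J$ is a polynomial. Thus
\begin{equation}
\label{expand}
\Lambda_i(u_a)=\sum_{j\in\mathcal J}\Lambda_i(T\mu_j).
\end{equation}

\emph{Step 3: interactions.} For $j\in\mathcal J\setminus\{i\}$, let $\rho_{ij}\ge c_0h$ be the $\rho$-distance between the chosen members of the two clusters. We claim that
\begin{equation}
\label{inter}
|\Lambda_i(T\mu_j)|\lesssim x_ix_j\times
\begin{cases}
(\rho_{ij}/\varepsilon)^{l-L},&\rho_{ij}\le c_*t,\\
h^{2\gamma(L-l)-r-d},&\rho_{ij}>c_*t .
\end{cases}
\end{equation}
The charts of the two clusters may differ. Write $T\mu_j=\int\sigma_k(\ell_{\theta'})\,d\mu_j(\theta')$, where $\theta'$ is the local coordinate at $(\alpha_j,\varepsilon)$ and $\ell_{\theta'}$ is the corresponding affine function on $\R^d$. In the variables $y=A_{\alpha_i}Y$ and $z=\alpha_i(y)+\varepsilon Z$, write $\ell_{\theta'}=\varepsilon(\beta Z-e(Y))$. Both $\beta=\partial_z\ell_{\theta'}$ and $e$ depend affinely on $\theta'$. Moving $L$ differences from $\phi_i$ to the other factor gives
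\begin{gather*}
\Lambda_i(T\mu_j)=C\varepsilon^{2l+1}|\det\nabla A_{\alpha_i}|\iint F(\theta,\theta')\,d\mu_i(\theta)\,d\mu_j(\theta'),\\
F(\theta,\theta')=\beta^{m+L}\iint\varpi(Z)\,(\partial^L\Phi)\big(\beta\theta-e+\beta(Z+Z')\big)\,dZ\,d\mathfrak m(Z').
\end{gather*}
Here $\varpi=\Delta_1^L\sigma_l$ is bounded and compactly supported, and $\Phi$ is the function in~\eqref{Phi} of degree $l$. The derivative $\partial$ acts on the constant term of the argument. The probability measure $\mathfrak m$ on $[-L/2,L/2]$ is the B-spline measure that expresses an $L$th difference through an $L$th derivative.

We estimate $F$ for $\theta$ and $\theta'$ within unit distance of the atoms. There, $|\theta|+|\theta'|\lesssim1/\delta$ and $|\beta|\lesssim1$. A first derivative of $\ell_{\theta'}/\varepsilon$ with respect to $\theta'$ is an affine function on $\R^d$. Its gradient is $O(1/t)$, and it is $O(1)$ on the part of the hyperplane $\alpha_j$ inside $\Omega_t$. Hence the $\theta'$-derivatives of $\beta$ and $\beta\theta$ are $O(h/t)$, and those of $e$ are $O(1/t)$.

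Suppose that $\rho_{ij}\le c_*t$. By Lemma~\ref{Lem:geom}(c,d), we have $|\beta|\simeq1$ and $|D_{\alpha_i}|\simeq|D_{\alpha_j}|$, and the $\theta'$-derivatives of $e$ are in fact $O(1)$. Members of the two clusters are at distance $\gtrsim h$ from each other, and each cluster has diameter $O(h)$. Thus their mutual distances are $\gtrsim\rho_{ij}$, and $|\beta\theta-e|\gtrsim\rho_{ij}/\varepsilon$ for small $\delta$. By~\eqref{Phi}, the derivatives of $F$ of order at most $\lceil r\rceil$ in each variable are $O((\rho_{ij}/\varepsilon)^{l-L})$.

Suppose that $\rho_{ij}>c_*t$. Then $|e|\gtrsim t/\varepsilon$. Otherwise Lemma~\ref{Lem:geom}(c,d) would place the zero set of $\ell_{\theta'}$ within $\rho$-distance a small multiple of $t$ from $\alpha_i$. This zero set is within $O(h)$ of $\alpha_j$, so the same lemma would give $\rho_{ij}\le c_*t$. Hence the same derivatives of $F$ are $O(t^{-\lceil r\rceil}(h/t)^{L-l})$. Moreover, $|D_{\alpha_i}|/|D_{\alpha_j}|\lesssim t^{1-d}$. In both cases, applying~\eqref{dual} in each variable proves~\eqref{inter}.

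\emph{Step 4: summation.} Introduce the weights
\[
w_i=\big(1+\max\{8t-\dep\alpha_i,0\}/h\big)^{-L/2},\qquad\mathcal X^2=\sum_{i\in\mathcal I}w_i^2x_i^2 .
\]
We have $w_i=1$ for regular clusters, and $w_j\le h^{\gamma L}$ for $j\notin\mathcal I$. If $i\ne j$ and $\rho_{ij}\le c_*t$, then $w_i\lesssim(\rho_{ij}/h)^{L/2}w_j$, so that
\[
w_i^2|\Lambda_i(T\mu_j)|\lesssim\delta^{L-l}(\rho_{ij}/h)^{l-L/2}(w_ix_i)(w_jx_j).
\]
By~\eqref{pack} and Schur's test, these terms with $i,j\in\mathcal I$ sum to $O(\delta^{L-l}\mathcal X^2)$. By~\eqref{crude} and~\eqref{inter}, the terms with $j\notin\mathcal I$ or $\rho_{ij}>c_*t$ sum to $O(\mathcal X\|u_a\|_{m,\Omega})$, since $L$ is large.

Finally, $\phi_i$ has the form of $\Psi_i$ in Lemma~\ref{Lem:Bessel} with $k'=l$. The measure $\nu_i$ is a multiple of a difference of order $2L$ of translates of $\mu_i$, so $[\nu_i]\lesssim[\mu_i]$. Applying that lemma in each chart yields $|\sum_{i\in\mathcal I}w_i^2\Lambda_i(u_a)|\le C_\delta\mathcal X\|u_a\|_{m,\Omega}$. We multiply~\eqref{expand} by $w_i^2$ and sum to obtain
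\[
\mathcal X^2\le C\delta^{L-l}\mathcal X^2+C_\delta\mathcal X\|u_a\|_{m,\Omega}.
\]
Fixing $\delta$ small and using~\eqref{scale} completes the proof.
\end{proof}

\section{Optimal preconditioner for the linear layer}
\label{Sec:Prec}
We begin with an algebraic identity. It combines the fictitious space formula~\cite{Nep,Xu96} with restriction to a subspace, as in~\cite[Lemma~3.1]{PXX}. A dagger denotes the pseudoinverse.

\begin{lemma}
\label{Lem:alg}
Let $\mathsf D$ be symmetric and positive definite (SPD), let $\Pi$ be surjective, and put $\overline P=\Pi\mathsf D\Pi^\tr$. Suppose that $\mathsf B$ maps $\ker\mathsf C$ onto $\R^n$. Then
\begin{equation}
\label{P0}
P_0=\mathsf B\big(\overline P-\overline P\mathsf C^\tr(\mathsf C\overline P\mathsf C^\tr)^\dagger\mathsf C\overline P\big)\mathsf B^\tr
\end{equation}
is SPD, and $a^\tr P_0^{-1}a=\min\{w^\tr\mathsf D^{-1}w:\mathsf C\Pi w=0,\ \mathsf B\Pi w=a\}$.
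\end{lemma}
\begin{proof}
The minimum defines a positive definite quadratic form $\mathfrak q(a)$. For $\xi\in\R^n$, Lagrange multipliers give
\[
\xi^\tr P_0\xi=\max_{\mathsf C\Pi w=0}\{2\xi^\tr\mathsf B\Pi w-w^\tr\mathsf D^{-1}w\}=\max_a\{2\xi^\tr a-\mathfrak q(a)\}.
\]
Hence $P_0$ is the inverse of the matrix of $\mathfrak q$.
\end{proof}

The construction has three stages. We first connect neurons on a uniform parameter grid with trigonometric polynomials. We then transfer these maps to an enrichment of the given network space. Finally, we precondition the enriched space and remove the enrichment by Lemma~\ref{Lem:alg}. We call a linear map \emph{fast} if it and its transpose can be applied in $O(h^{-d}\log(1/h))$ arithmetic operations.

\subsection{Fast transforms}
Let $M$ be the least odd integer with $M\ge1/h$, and let $\hbar=2\pi/M\simeq h$. Let $X$ be the space of real $2\pi$-periodic trigonometric polynomials with frequencies $|\xi|_\infty<M/2$. We write $\|\cdot\|_j$ for Sobolev norms on the torus, so that $h^r\|v\|_s\lesssim\|v\|_m$ on $X$. Split $X=X_0\oplus X_1$, where $X_0$ contains the frequencies $|\xi|_\infty\le h^{-1/2}$ and $X_1$ contains the others.

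The \emph{grid neurons} are the functions $\sigma_k(z-p\cdot y-q)$, taken in all $d$ charts, with $(p,q)\in\hbar\Z^d$, $|p|_\infty\le2$, and $|q|\le1$. Let $T_0c$ be their linear combination with coefficient vector $c$, and let $|c|$ be the Euclidean norm. Fix $\varphi\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,L$. We write $T_0^\varphi c$ for the same combination with $\sigma_k$ replaced by $\sigma_k*(h^{-1}\varphi(\cdot/h))$.

The following two lemmas are proved in Appendix~\ref{App:fast}. They hold for every Lipschitz domain $\Omega\subset B_{1/(8d)}$.

\begin{lemma}
\label{Lem:Radon}
There are fast maps $S_0$, from grid coefficients to $X$, and $R_0$, from $X_1$ to grid coefficients, such that
\begin{align}
\label{S0}
\|T_0c-S_0c\|_{m,\Omega}+\|T_0c-T_0^\varphi c\|_{m,\Omega}+h^r\|S_0c\|_s&\lesssim h^{l+1/2}|c|,\\
\label{R0}
\|T_0R_0v-v\|_{m,\Omega}+h^{l+1/2}|R_0v|&\lesssim h^r\|v\|_s .
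\end{align}
\end{lemma}

\begin{lemma}
\label{Lem:ext}
There is a linear map $E:L^2(\Omega)\to X$ such that
\[
\|Ev\|_m\lesssim\|v\|_{m,\Omega},\qquad\|Ev\|_s\lesssim\|v\|_{s,\Omega},\qquad\|v-Ev\|_{m,\Omega}\lesssim h^r\|v\|_{s,\Omega}.
\]
The function $Ev$ is obtained by a fast map from the moments of $v$ of degree less than $L$ on those cells of the grid $\hbar\Z^d$ that lie in $\Omega$. The restriction of $E$ to $X$ is fast.
\end{lemma}

\subsection{The enriched space}
By Lemma~\ref{Lem:ext}, the Hilbert norm $\tn g^2=\|g-Eg\|_{m,\Omega}^2+h^{2r}\|Eg\|_s^2$ satisfies
\begin{equation}
\label{Kfun}
\tn g\lesssim\|g\|_{m,\Omega},\qquad\tn g\lesssim h^r\|g\|_{s,\Omega}.
\end{equation}
Let $V_0\subset H^m(\Omega)$ be spanned by $\mathcal P_k$ and the exceptional neurons. A grid neuron is \emph{shallow} if its depth lies in $(0,10t)$, and \emph{deep} if its depth is at least $10t$. The other grid neurons are polynomials on $\Omega$.

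The enriched space $\mathcal V$ consists of the tuples $\bc=(\mu,g,c,v_0)$. Here $\mu=(\mu_i)$ is a family of measures on the regular clusters, $g\in V_0$, $c$ is a coefficient vector for the shallow grid neurons, and $v_0\in X_0$. Define
\begin{align*}
\overline T\bc&=\sum_iT\mu_i+g+T_0c+v_0,\\
|\bc|_W^2&=\sum_i\|\mu_i\|_{\alpha_i,h}^2+\tn g^2+h^{2l+1}|c|^2+h^{2r}\|v_0\|_s^2 .
\end{align*}

\begin{lemma}
\label{Lem:SR}
There are fast maps $S:\mathcal V\to X$ and $R:X\to\mathcal V$ such that
\begin{align}
\label{S}
\|\overline T\bc-S\bc\|_{m,\Omega}+h^r\|S\bc\|_s&\lesssim|\bc|_W,\\
\label{R}
\|\overline TRv-v\|_{m,\Omega}+|Rv|_W&\lesssim\lambda^rh^r\|v\|_s .
\end{align}
\end{lemma}
\begin{proof}
\emph{Construction of $S$.} Fix a regular cluster and use the local coordinate at $(\alpha_i,h)$. The parameter grid becomes a lattice whose cells have diameter $O(1)$ and volume $\simeq|D_{\alpha_i}|$. A sufficiently large fixed ball contains $\simeq|D_{\alpha_i}|^{-1}$ lattice points. They are all grid neurons, because they meet $\Omega$ and have slope at most $1+O(h/t)$. By comparison of Riemann sums with integrals, the root mean square over these points is uniformly equivalent to the coefficient norm on polynomials of degree less than $2L$.

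By~\eqref{dual}, the moments of $\mu_i$ of degree less than $2L$ are $O([\mu_i])$. The measure $c^{(i)}$ on these lattice points with the same moments and least Euclidean norm therefore satisfies
\[
|c^{(i)}|^2\lesssim|D_{\alpha_i}|[\mu_i]^2,\qquad|c^{(i)}|_{\ell^1}\lesssim[\mu_i].
\]
Put $I\mu=\sum_ic^{(i)}$. By~\eqref{pack}, each grid neuron is used by $O(1)$ clusters. Applying Lemma~\ref{Lem:Bessel} to $\nu_i=\mu_i-c^{(i)}$ in each chart, we obtain
\[
\Big\|\sum_iT\mu_i-T_0I\mu\Big\|_{m,\Omega}^2+h^{2l+1}|I\mu|^2\lesssim\sum_i\|\mu_i\|_{\alpha_i,h}^2 .
\]
Together with~\eqref{S0}, this proves~\eqref{S} for $S\bc=S_0(I\mu+c)+Eg+v_0$.

\emph{Construction of $R$.} Let $\varepsilon=\lambda h\le h^\gamma t$. In each chart, choose a maximal family of deep grid neurons $\alpha$ whose balls $\{|\alpha'-\alpha|_\alpha\le\varepsilon\}$ are disjoint. By Lemma~\ref{Lem:geom}(c), each deep grid neuron can be assigned to one of these centers within distance $10\varepsilon$.

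Fix a unisolvent set for polynomials of degree less than $2L$ on $\R^d$, dilate it by a large constant, and place it in the local coordinate at $(\alpha,\varepsilon)$. By (D2), each of its points is within $O(1)$ of a neuron of the network, with a bound independent of the dilation once $h$ is small. These neurons have depth at least $9t$, so they belong to regular clusters. If the dilation is large enough, they still form a unisolvent set with uniformly bounded Lagrange polynomials.

Let $c$ be supported on deep grid neurons, and let $c_\alpha$ be the part assigned to $\alpha$. Replace $c_\alpha$ by the measure $\mu_\alpha$ on the selected neurons that has the same moments of degree less than $2L$. At most $O(\lambda^d/|D_\alpha|)$ grid neurons are assigned to $\alpha$. Hence
\[
|D_\alpha|\,|\mu_\alpha|_{\ell^1}^2\lesssim|D_\alpha|\,|c_\alpha|_{\ell^1}^2\lesssim\lambda^d|c_\alpha|^2 .
\]
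Lemma~\ref{Lem:Bessel} gives $\|T_0c-\sum_\alpha T\mu_\alpha\|_{m,\Omega}^2\lesssim\lambda^{2r}h^{2l+1}|c|^2$.

Now rewrite each selected neuron in the chart of its own cluster. This multiplies its mass by a factor of modulus $\simeq1$ and produces a polynomial. We obtain cluster measures $Jc$ and a polynomial $\pi(c)\in\mathcal P_k$ with $\|\pi(c)\|_{s,\Omega}\lesssim|c|_{\ell^1}$. Each cluster receives mass from $O(1)$ centers, so
\[
\sum_i\|(Jc)_i\|_{\alpha_i,h}^2\lesssim\lambda^dh^{2l+1}|c|^2 .
\]

For $v=v_0+v_1\in X_0\oplus X_1$, split $R_0v_1=c^{\rm deep}+c^{\rm sh}+c^{\rm pol}$ according to the three types of grid neurons, and set
\[
Rv=\big(Jc^{\rm deep},\ \pi(c^{\rm deep})+T_0c^{\rm pol},\ c^{\rm sh},\ v_0\big).
\]
By~\eqref{Kfun}, the second component has $\tn\cdot$-norm $\lesssim h^r|R_0v_1|_{\ell^1}\lesssim h^{l+1/2}|R_0v_1|$. Thus~\eqref{R} follows from~\eqref{R0}. The operation counts for $S$ and $R$ are given in Appendix~\ref{App:cost}.
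\end{proof}

Each $a\in\R^n$ determines an element $\iota a=(\mu,g,0,0)\in\mathcal V$ with $\overline T\iota a=u_a$. Here $\mu$ consists of the measures of the regular clusters, and $g=u_a-\sum_iT\mu_i$. By~\eqref{S} and~\eqref{Kfun}, we have $\tn{\sum_iT\mu_i}^2\lesssim\sum_i\|\mu_i\|_{\alpha_i,h}^2$ and $\tn{u_a}\lesssim\|u_a\|_{m,\Omega}$. Proposition~\ref{Prop:stable} therefore gives
\begin{equation}
\label{iota}
|\iota a|_W\lesssim\|u_a\|_{m,\Omega}.
\end{equation}

Setting every shallow grid coefficient to zero would take too many constraints. It suffices to remove their moments. In each chart, choose a maximal family of shallow grid neurons whose balls of radius $h^{1+\gamma}$ are disjoint. Partition the shallow grid neurons into \emph{groups}, each lying within distance $10h^{1+\gamma}$ of one of these centers. Since $\gamma(2d+1)\le1/2$, Lemma~\ref{Lem:count} bounds the number of groups by a multiple of
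\begin{equation}
\label{few}
h^{-d(1+\gamma)}t^{(d+1)/2}=h^{-d/2+1/2-\gamma(2d+1)}\le h^{-d/2}.
\end{equation}
We call $c$ \emph{balanced} if, on each group, it annihilates all polynomials in $(p,q)$ of degree less than $2L$.

\begin{lemma}
\label{Lem:bal}
If $c$ is balanced, then $\|T_0c\|_{m,\Omega}\lesssim h^{l+1/2}|c|$.
\end{lemma}
\begin{proof}
By~\eqref{S0}, it suffices to estimate $T_0^\varphi c$. The mollified activation is a polynomial of degree at most $k$ on each side of $[-h,h]$, and its derivatives of orders $L,\dots,L+m$ are $O(h^{-L})$. Consider the contribution of a group with center $\alpha$ to a derivative of $T_0^\varphi c$ of order at most $m$, at a point $(y,z)\in\Omega$. If $y\notin D_\alpha$, it vanishes by Lemma~\ref{Lem:geom}(b) and the moment conditions. If $y\in D_\alpha$, Taylor expansion about $z-\alpha(y)$ bounds it by $O(h^{\gamma L})$ times the $\ell^1$-norm of the coefficients of the group. Hence $\|T_0^\varphi c\|_{m,\Omega}\lesssim h^{\gamma L-d/2}|c|$, which suffices since $L$ is large.
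\end{proof}

\subsection{Construction of the preconditioner}
Define $\Pi:\mathcal V\times X\to\mathcal V$ and the SPD matrix $\mathsf D$ by
\begin{equation}
\label{Pi}
\Pi(\bc,v)=\bc+R(v-ES\bc),\qquad(\bc,v)^\tr\mathsf D^{-1}(\bc,v)=|\bc|_W^2+\|v\|_m^2 .
\end{equation}
Since $\Pi(\bc,ES\bc)=\bc$, the map $\Pi$ is surjective. Let $\mathsf C$ and $\mathsf B$ be the matrices, specified in Appendix~\ref{App:cost}, for which
\[
\ker\mathsf C=\{\iota a+(0,0,c,0):a\in\R^n,\ c\text{ balanced}\},\qquad\mathsf B(\iota a+(0,0,c,0))=a .
\]
These data define $P_0$ through~\eqref{P0}. For bounded $\lambda$, this matrix is already an optimal preconditioner.

To remove the dependence on $\lambda$, define a surrogate $\widetilde K$ of $K$ by
\[
a^\tr\widetilde Ka=|\iota a|_W^2+\|ES\iota a\|_m^2 .
\]
We show below that the spectrum of $P_0\widetilde K$ lies in an interval $[c_1,C_1\lambda^{2r}]$. Chebyshev iteration supplies a polynomial $\mathfrak p$ of degree $O(\lambda^r)$ with $\frac12\le x\,\mathfrak p(x)\le\frac32$ on this interval. Our preconditioner is
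\begin{equation}
\label{P}
P=\mathfrak p(P_0\widetilde K)\,P_0 .
\end{equation}

\begin{theorem}
\label{Thm:main}
Let $d\ge2$ and $0\le m\le k$, and let $\Omega\subset\R^d$ be a bounded convex domain. In the setting of Section~\ref{Sec:FNM}, suppose that the neurons are $(h,\lambda,N)$-distributed. Then the matrix $P$ in~\eqref{P} is SPD and
\[
\kappa(PK)\le C .
\]
One application of $P$ takes $O(\lambda^rh^{-d}\log(1/h))$, and hence $O(\lambda^{r+d}n\log n)$, arithmetic operations. The constants depend only on $d,k,N,\Omega$, and the continuity and coercivity constants of $a(\cdot,\cdot)$. In particular, they do not depend on $n,h,\lambda$, or the smallest distance between two neurons.
\end{theorem}
\begin{proof}
On $\mathcal V$, consider the quadratic form $\mathcal K(\bc)=\|\overline T\bc\|_{m,\Omega}^2+|\bc|_W^2$. By~\eqref{S} and Lemma~\ref{Lem:ext},
\begin{equation}
\label{ES}
\|\overline T\bc-ES\bc\|_{m,\Omega}+h^r\|ES\bc\|_s\lesssim|\bc|_W,\qquad\|ES\bc\|_m^2\lesssim\|S\bc\|_{m,\Omega}^2\lesssim\mathcal K(\bc).
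\end{equation}
Thus the preimage $(\bc,ES\bc)$ of $\bc$ under $\Pi$ has squared $\mathsf D^{-1}$-norm $O(\mathcal K(\bc))$.

Conversely, let $(\bc,v)\in\mathcal V\times X$ and $v'=v-ES\bc$. Then $h^r\|v'\|_s\lesssim\|v\|_m+|\bc|_W$, and
\[
\overline T\Pi(\bc,v)=(\overline T\bc-ES\bc)+v+(\overline TRv'-v').
\]
By~\eqref{R} and~\eqref{ES}, we have $\mathcal K(\Pi(\bc,v))\lesssim\lambda^{2r}(|\bc|_W^2+\|v\|_m^2)$. We have shown that
\begin{equation}
\label{fict}
\lambda^{-2r}\mathcal K(\bc)\lesssim\min_{\Pi w=\bc}w^\tr\mathsf D^{-1}w\lesssim\mathcal K(\bc).
\end{equation}

For $\bc=\iota a+(0,0,c,0)\in\ker\mathsf C$, estimate~\eqref{iota} and Lemma~\ref{Lem:bal} give
\[
\mathcal K(\bc)=\|u_a+T_0c\|_{m,\Omega}^2+|\iota a|_W^2+h^{2l+1}|c|^2\simeq a^\tr Ka+h^{2l+1}|c|^2 .
\]
We minimize~\eqref{fict} over balanced $c$ and apply Lemma~\ref{Lem:alg} to obtain
\[
\lambda^{-2r}a^\tr Ka\lesssim a^\tr P_0^{-1}a\lesssim a^\tr Ka .
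\]

By~\eqref{iota} and~\eqref{ES}, we have $a^\tr\widetilde Ka\simeq a^\tr Ka$ with constants independent of $\lambda$. This proves the assertion about the spectrum of $P_0\widetilde K$. The matrix $P$ is symmetric, and the spectrum of $P\widetilde K$ lies in $[\frac12,\frac32]$. Hence $P$ is SPD and $\kappa(PK)=O(1)$. Appendix~\ref{App:cost} shows that $P_0$ and $\widetilde K$ are fast. The operation count follows from the degree of $\mathfrak p$, the bound~\eqref{n}, and $\lambda\le h^{-\gamma}$.
\end{proof}

Consequently, the preconditioned conjugate gradient method reduces the energy-norm error in the linear layer by a factor $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly in the number of neurons.

\section{Random neurons and nonconvex domains}
\label{Sec:Ext}
\subsection{Random neurons}
A natural way to initialize a network, related to the box initialization of~\cite{CGPPT}, is to pass each hyperplane through a random point of the domain.

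\begin{corollary}
\label{Cor:random}
Let $\Omega$ be bounded and convex. Draw $\omega_i\in\mathbb S^{d-1}$ and $x_i\in\Omega$ independently and uniformly, and set $b_i=-\omega_i\cdot x_i$. For each $\eta>0$, with probability tending to $1$ as $n\to\infty$, there is an SPD preconditioner with $\kappa(PK)\le C_\eta$ that can be applied in $C_\eta n^{1+\eta}$ operations.
\end{corollary}
\begin{proof}
Almost surely, the hyperplanes are distinct and meet $\Omega$, so the neurons are linearly independent. For $0<\eta'\le\gamma/2$, take $h=n^{-(1+\eta')/d}$, $\lambda=n^{2\eta'/d}$, and an integer $N>1/\eta'$.

The density of a random hyperplane with respect to $d\omega\,db$ is proportional to the area of its intersection with $\Omega$. By Lemma~\ref{Lem:geom}, it lies within $\rho$-distance $h$ of a given hyperplane meeting $\Omega$ with probability $O(h^d)$. Hence (D1) fails with probability $O(n(nh^d)^N)=o(1)$.

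Let $\alpha$ have slope at most $1$ and depth at least $t$, and let $c>0$ be a small constant. By Lemma~\ref{Lem:geom}(a), the ball $\{|\alpha'-\alpha|_\alpha\le c\lambda h\}$ has probability $\gtrsim(\lambda h)^d=n^{-1+\eta'}$. The hyperplanes of depth at least $t$ have a Euclidean $h$-net of size $O(h^{-d})$. By a union bound, with probability $1-o(1)$ the balls around all net points contain a neuron. By Lemma~\ref{Lem:geom}(c), this implies (D2). Theorem~\ref{Thm:main} applies, and the cost is $O(n^{1+\eta'(1+2r/d)}\log n)$. It remains to take $\eta'$ small.
\end{proof}

\subsection{Lipschitz domains}
For the parameters used in~\cite{LMX25a,MXX}, a weight decay can take the place of Proposition~\ref{Prop:stable}. Convexity is then unnecessary. In this subsection the parameters are normalized by $(\omega_i,b_i)\in\mathbb S^d$, and the neurons need not be linearly independent.

\begin{theorem}
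\label{Thm:Lip}
Let $d\ge2$ and $0\le m\le k$, and let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Suppose that the fill distance and the separation distance of $\{(\omega_i,b_i)\}_{i=1}^n\subset\mathbb S^d$ are both comparable to $h=n^{-1/d}$. Then there is an SPD matrix $P$, applicable in $O(n\log n)$ operations, such that
\[
\kappa\big(P(K+h^{2l+1}\mathrm{Id})\big)=O(1).
\]
Here the constants also depend on the two comparability constants.
\end{theorem}
\begin{proof}
After a fixed affine change of variables, $\Omega\subset B_{1/(32d)}$. We use Lemmas~\ref{Lem:geom} and~\ref{Lem:Bessel} for the convex domain $B_{1/(8d)}$, and Lemmas~\ref{Lem:Radon} and~\ref{Lem:ext} for $\Omega$.

Regard each neuron whose hyperplane meets $B_{1/(16d)}$ as a regular cluster with one member. For these neurons, $|D_{\alpha_i}|\simeq1$, the norm $|\cdot|_{\alpha_i}$ is equivalent to the Euclidean norm, and $\|\mu_i\|_{\alpha_i,h}^2\simeq h^{2l+1}a_i^2$. They satisfy~\eqref{pack}. They also satisfy (D2), with $\lambda=O(1)$, for all hyperplanes near those that meet $\Omega$. The remaining neurons are polynomials on $\Omega$. Hence $u_a=\sum_iT\mu_i+\pi_a$, where $\pi_a\in\mathcal P_k$ and
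\[
h^r\|\pi_a\|_{s,\Omega}\lesssim h^r|a|_{\ell^1}\lesssim h^{l+1/2}|a| .
\]

Take $\mathcal V=\R^n\times\mathcal P_k\times X_0$, with
\[
\overline T(a,g,v_0)=u_a+g+v_0,\qquad|(a,g,v_0)|_W^2=h^{2l+1}|a|^2+h^{2r}\|g\|_{s,\Omega}^2+h^{2r}\|v_0\|_s^2 .
\]
With $I$ as in Lemma~\ref{Lem:SR}, the map $S(a,g,v_0)=S_0I\mu+E(\pi_a+g)+v_0$ satisfies~\eqref{S}. Every grid neuron that meets $\Omega$ is deep in $B_{1/(8d)}$, and the others are polynomials on $\Omega$. The construction of $R$ therefore applies without a shallow component, with all polynomial remainders placed in $g$. It gives~\eqref{R} with $\lambda=O(1)$. Both maps are fast.

The proof of~\eqref{fict} used only~\eqref{S},~\eqref{R}, and Lemma~\ref{Lem:ext}. We apply Lemma~\ref{Lem:alg} with $\mathsf B(a,g,v_0)=a$ and the $O(\sqrt n)$ constraints $g=0$, $v_0=0$. Since $\mathcal K(a,0,0)\simeq a^\tr(K+h^{2l+1}\mathrm{Id})a$, the matrix $P=P_0$ has the asserted properties.
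\end{proof}

This weight decay preserves the optimal convergence rate. If $u$ is the exact solution, the regularized solution minimizes $a(u-u_a,u-u_a)+h^{2l+1}|a|^2$. For $u\in H^\nu(\Omega)$ with $m\le\nu\le s$, \cite[Theorem~2.2]{LMX25a} provides coefficients with $\|u-u_a\|_{m,\Omega}\lesssim h^{\nu-m}\|u\|_{\nu,\Omega}$ and $\sqrt n\,|a|\lesssim h^{\nu-s}\|u\|_{\nu,\Omega}$. The regularized solution therefore has $H^m$-error $O(n^{-(\nu-m)/d})$.

\section{Conclusion}
\label{Sec:Concl}
The linear layer of a shallow ReLU$^k$ network can be preconditioned optimally in every dimension, although no hat basis is available. For evenly distributed neurons on a convex domain, the preconditioner costs $O(n\log n)$ operations and applies to the original Galerkin matrix. The same construction covers random neurons and, with weight decay, all bounded Lipschitz domains.

\subsection{Limitations and future directions}
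The one-dimensional result of~\cite{PXX} allows arbitrary nodes and has no logarithm in its cost. We have not obtained either property for $d\ge2$. In particular, strongly graded neurons are not covered. Parameters that are quasi-uniform on $\mathbb S^d$ can violate (D1) near the boundary, and we treat them only with weight decay.

Our operation counts refer to applying the preconditioner in exact arithmetic after a one-time set-up. They do not include assembling the dense matrix $K$ or multiplying by it. The constants depend on the dimension and have not been optimized, and we report no numerical experiments. A cheaper set-up would be useful when the preconditioner is rebuilt at every epoch of an alternating training method.

\appendix
\section{Analysis of the fast transforms}
\label{App:fast}
Let $I_h$ be trigonometric interpolation on $\hbar\Z^d$, with values in $X$. We use the standard estimate $\|v-I_hv\|_j\lesssim h^{j'-j}\|v\|_{j'}$ for $0\le j\le j'$ and $j'>d/2$.

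\begin{proof}[Proof of Lemma~\ref{Lem:Radon}]
It suffices to work in one chart and add the results. Let $\mathcal Q=(-\frac1{4d},\frac1{4d})^d$, and let $\zeta(x)=\zeta'(y)\zeta''(z)\in C_c^\infty(\mathcal Q)$, with both factors equal to $1$ on $\Omega$. On $\mathcal Q$ we have $|z-p\cdot y|\le1/2$ whenever $|p|_\infty\le2$.

Choose a $2\pi$-periodic function $\widetilde\sigma$ that equals $\sigma_k$ on $[-2,2]$ and is smooth away from $2\pi\Z$. Put $\langle\tau\rangle=1+|\tau|$. Integration by parts shows that its Fourier coefficients satisfy $|\widetilde\sigma_\tau|\lesssim\langle\tau\rangle^{-k-1}$, and that the reverse bound holds for large $|\tau|$. Let $q$ range over all $M$ grid points in $(-\pi,\pi)$, and define
\[
U_c=\sum_{p,q}c_{pq}\widetilde\sigma(z-p\cdot y-q)=\sum_{\tau\in\Z}\widetilde\sigma_\tau e^{\mathrm i\tau z}\sum_p\widehat c(p,\tau)e^{-\mathrm i\tau p\cdot y},\qquad\widehat c(p,\tau)=\sum_qc_{pq}e^{-\mathrm i\tau q}.
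\]
If $c$ is supported in $|q|\le1$, then $U_c=T_0c$ on $\mathcal Q$. The array $\widehat c$ is $M$-periodic in $\tau$, and its squared norm over one period is $M|c|^2$. Write $U_c=U_c^{\rm lo}+U_c^{\rm hi}$, where $U_c^{\rm lo}$ contains the terms with $|\tau|<M/2$.

\emph{The map $S_0$.} For $\tau\ne0$, the sum over $p$ is a Fourier series in $y$ with period $2\pi/(\hbar|\tau|)$. Its squared $L^2$-norm on a fixed cube is therefore at most a multiple of $(1+(h\langle\tau\rangle)^{1-d})|\widehat c(\cdot,\tau)|^2$. For $\tau=0$, the same bound follows from the Cauchy--Schwarz inequality. Each derivative costs a factor $O(\langle\tau\rangle)$. Using orthogonality in $z$, and interpolation if $s$ is not an integer, we obtain
\begin{align*}
\|U_c^{\rm lo}\|_{s,\mathcal Q}^2&\lesssim\sum_{|\tau|<M/2}\langle\tau\rangle^{2s-2k-2}(h\langle\tau\rangle)^{1-d}|\widehat c(\cdot,\tau)|^2\simeq h^{-d}|c|^2,\\
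\|U_c^{\rm hi}\|_{m,\mathcal Q}^2&\lesssim\sum_{|\tau|>M/2}|\tau|^{-2l-2}|\widehat c(\cdot,\tau)|^2\lesssim h^{2l+1}|c|^2 .
\end{align*}
In $T_0c-T_0^\varphi c$, the $\tau$th term has an additional factor $O(\min\{1,|h\tau|^L\})$. The same calculation bounds its squared $H^m$-norm by $O(h^{2l+1}|c|^2)$. Thus $S_0c=I_h(\zeta U_c^{\rm lo})$ satisfies~\eqref{S0}.

\emph{The map $R_0$.} Assign each frequency of $v\in X_1$ to the first chart in which its largest component is the $z$-component. In that chart, the resulting part of $v$ is $\sum_\tau v_\tau(y)e^{\mathrm i\tau z}$, where $h^{-1/2}<|\tau|<M/2$ and the frequencies of $v_\tau$ lie in $[-|\tau|,|\tau|]^{d-1}$. We denote this part again by $v$. Call an error \emph{negligible} if it is $O(h^A\|v\|_0)$ for every fixed $A$.

Let $F_\tau(\xi)=\int\zeta'(y)v_\tau(y)e^{\mathrm i\xi\cdot y}dy$. Expanding $\zeta'v_\tau$ on a cube of side $2\pi/(\hbar|\tau|)>2$ gives
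\[
\zeta'v_\tau=\Big(\frac{\hbar|\tau|}{2\pi}\Big)^{d-1}\sum_{p\in\hbar\Z^{d-1}}F_\tau(\tau p)e^{-\mathrm i\tau p\cdot y}.
\]
The function $F_\tau$ decays rapidly away from $[-|\tau|,|\tau|]^{d-1}$. Hence the terms with $|p|_\infty>2$ are negligible, together with their derivatives. Define $c'$ by
\[
\widehat{c'}(p,\tau)=\widetilde\sigma_\tau^{-1}\Big(\frac{\hbar|\tau|}{2\pi}\Big)^{d-1}F_\tau(\tau p),\qquad|p|_\infty\le2,\quad h^{-1/2}<|\tau|<M/2,
\]
and by $\widehat{c'}(p,\tau)=0$ for $|\tau|\le h^{-1/2}$. Then $U_{c'}^{\rm lo}-v$ is negligible in $H^m(\Omega)$. By Parseval's identity,
\[
|c'|^2\lesssim h\sum_\tau|\tau|^{2k+2}(h|\tau|)^{d-1}\|v_\tau\|_{L^2}^2\lesssim h^d\|v\|_s^2 .
\]

Let $\zeta_1\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac34,\frac34]$, and put $c_{pq}=\zeta_1(q)c'_{pq}$. For $|w|\le1/2$, the periodic function $q\mapsto(1-\zeta_1(q))\widetilde\sigma(w-q)$ and its $w$-derivatives are uniformly smooth. Since $c'$ has no frequencies $|\tau|\le h^{-1/2}$, the difference $U_c-U_{c'}$ is negligible in $H^m(\Omega)$. Together with the bound for $U_{c'}^{\rm hi}$, this shows that $c$ satisfies~\eqref{R0} in place of $R_0v$.

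We define $R_0v$ by the same formulas, with $F_\tau(\tau p)$ evaluated by the trapezoidal rule of step $\hbar/2$. By Poisson summation, the error is $\sum_{j\ne0}F_\tau(\tau p+4\pi j/\hbar)$. It is negligible because $|\tau p|_\infty\le2\pi/\hbar$ and $|\tau|\le\pi/\hbar$.

\emph{Cost.} Both maps consist of diagonal scalings, discrete Fourier transforms, and, for each $\tau$, one sum with kernel $e^{\pm\mathrm i\tau p\cdot y}$ between two uniform grids. The identity $2p\cdot y=|p|^2+|y|^2-|p-y|^2$ turns such a sum into a convolution, which costs $O(h^{1-d}\log(1/h))$ operations. This is the chirp transform used in~\cite{ACDIS}. Hence $S_0$ and $R_0$ are fast.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:ext}]
We follow the construction of~\cite{Jones}, stopped at the scale $\hbar$. Consider dyadic cubes with sides $2^j\hbar$, $j\ge0$. Take the maximal cubes $Q$ that either have side $\hbar$ or satisfy $\operatorname{dist}(Q,\Omega)\ge\operatorname{diam}Q$. Their sides satisfy $\ell_Q\simeq h+\operatorname{dist}(Q,\Omega)$. Let $\{\zeta_Q\}$ be a Whitney partition of unity, so that $|\nabla^j\zeta_Q|\lesssim\ell_Q^{-j}$. Only cubes in a small fixed neighborhood of $\Omega$ are needed. Let $\zeta_0$ be a cutoff for this neighborhood with $\zeta_0=1$ on $\Omega$.

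Since $\Omega$ is Lipschitz, each such $Q$ has a dyadic partner $Q^*\subset\Omega$ of the same size, with $\operatorname{dist}(Q,Q^*)\lesssim\ell_Q$ and $\operatorname{dist}(Q^*,\partial\Omega)\ge\ell_Q$. Moreover, the partners of neighboring cubes can be joined by a chain of $O(1)$ balls of radius $\simeq\ell_Q$. Consecutive balls overlap in a fixed proportion, and all balls are at distance $\gtrsim\ell_Q$ from $\partial\Omega$. Let $O_Q\subset\Omega$ be the union of these partners and chains over the neighbors of $Q$. The sets $O_Q$ have bounded overlap. Indeed, $O_Q$ lies within $O(\ell_Q)$ of $Q$, and if $\ell_Q>\hbar$, its points have distance $\simeq\ell_Q$ from $\partial\Omega$.

Let $\pi_Qv$ be the $L^2(Q^*)$-projection of $v$ onto polynomials of degree less than $L$. Define
\[
E_0v=\zeta_0\sum_Q\zeta_Q\,\pi_Qv,\qquad E=I_hE_0 .
\]
Bounded overlap gives $\|E_0v\|_0+h^L\|E_0v\|_L\lesssim\|v\|_{0,\Omega}$. For neighboring cubes, the Bramble--Hilbert lemma along the chain gives
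\[
\|\pi_Qv-\pi_{Q'}v\|_{L^2(Q)}\lesssim\ell_Q^L\|\nabla^Lv\|_{L^2(O_Q)} .
\]
On $Q$, write the sum defining $E_0v$ as $\pi_Qv+\sum_{Q'}\zeta_{Q'}(\pi_{Q'}v-\pi_Qv)$. Its $L$th derivatives are then bounded in $L^2(Q)$ by a multiple of $\|\nabla^Lv\|_{L^2(O_Q)}$. Together with the $L^2$-bound, this gives $\|E_0v\|_L\lesssim\|v\|_{L,\Omega}$.

Only cubes of side $\simeq h$ contribute on $\Omega$. Applying the Bramble--Hilbert lemma on balls of radius $O(h)$ to a Sobolev extension of $v$ gives $\|v-E_0v\|_{0,\Omega}\lesssim h^L\|v\|_{L,\Omega}$.

By the estimate for $I_h$, the operator $E$ is therefore uniformly bounded in $L^2$ and in $H^L$, and $\|v-Ev\|_{0,\Omega}\lesssim h^L\|v\|_{L,\Omega}$. Interpolation of operators gives $\|Ev\|_j\lesssim\|v\|_{j,\Omega}$ for $0\le j\le L$, and $\|v-Ev\|_{0,\Omega}\lesssim h^s\|v\|_{s,\Omega}$. The interpolation inequality between $L^2$ and $H^s$ then gives the $H^m$-estimate.

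Moments on all dyadic cubes in $\Omega$ are obtained from those on the grid cells in $O(h^{-d})$ operations. The same number of operations evaluates $E_0v$ on the grid, and one discrete Fourier transform yields $Ev$. For $v\in X$, the moments about the cell centers are convolutions, and are computed by $O(1)$ discrete Fourier transforms.
\end{proof}

\section{Implementation details for the preconditioner}
\label{App:cost}
We verify that $S$, $R$, $P_0$, and $\widetilde K$ are fast. Each is a composition of fast transforms, sparse matrices, and dense matrices with $O(h^{-d})$ entries. Its transpose therefore has the same order of cost.

\emph{Exceptional neurons.} Apart from $O(1)$ neurons that miss $\Omega$, exceptional neurons have depth in $(0,10t]$. By (D1) and Lemma~\ref{Lem:geom}(c), their balls of radius $h/40$ have bounded overlap in each chart. Lemma~\ref{Lem:count} and~\eqref{few} give $\dim V_0\lesssim h^{-d/2}$. As a basis of $V_0$, we take the exceptional neurons, completed by $O(1)$ polynomials.

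On $\Omega$, an exceptional neuron with graph $\alpha$ is a polynomial plus a function supported on the side of $\alpha$ away from the origin. By Lemma~\ref{Lem:count}, this function is nonzero on $O(h^{-d}t|D_\alpha|)$ grid cells contained in $\Omega$. The total over all exceptional neurons is $O(h^{-2d}t^{d+1})=O(h^{-d})$. Thus the cell moments of $g\in V_0$ cost $O(h^{-d})$ operations, and $E$ is fast on $V_0$.

\emph{Transfer matrices.} Each grid neuron occurs in $O(1)$ entries of $I$ and $J$. The polynomial remainders are given by matrices with $O(1)$ rows. Hence $S$, $R$, and $\Pi$ are fast.

\emph{The matrix $\mathsf D$.} Both $\mathsf D$ and $\mathsf D^{-1}$ are block diagonal. There is one block of order at most $N$ for each regular cluster, and one block of order $O(h^{-d/2})$ for $V_0$. The remaining blocks are diagonal when $X$ is represented by Fourier coefficients. Multiplication by either matrix costs $O(h^{-d})$ operations.

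\emph{The matrices $\mathsf B$ and $\mathsf C$.} The measures $\mu$ determine the coefficients of the regular neurons by a diagonal scaling. They also determine the polynomial $\pi_\mu$ by which the contribution of these neurons exceeds $\sum_iT\mu_i$. The matrix $\mathsf B$ returns these coefficients, together with the coordinates of $g-\pi_\mu$ along the exceptional neurons. The matrix $\mathsf C$ returns the remaining $O(1)$ coordinates of $g-\pi_\mu$, the moments of $c$ on each group, and the coefficients of $v_0$. The maps $\iota$, $\mathsf B$, and $\mathsf C$ cost $O(h^{-d})$ operations. By~\eqref{few} and $\dim X_0\lesssim h^{-d/2}$, the matrix $\mathsf C$ has $O(h^{-d/2})$ rows. Hence $(\mathsf C\overline P\mathsf C^\tr)^\dagger$ has $O(h^{-d})$ entries, and $P_0$ and $\widetilde K$ are fast.

\emph{Set-up.} The set-up is deterministic and does not use $f$ or the coefficients of $a(\cdot,\cdot)$. It computes the clusters, groups, and ellipsoids, the sparse transfer matrices, the moments of the exceptional neurons, and the blocks of $\mathsf D$. Once these are available, forming $\mathsf C\overline P\mathsf C^\tr$ and its pseudoinverse takes $O(h^{-3d/2}\log(1/h))$ operations.

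\end{document}
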